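\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\sh}{\mathsf{S}}

\title{Online Matrix Completion in Any Order with Dimension-Free Updates\\ via Complex Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online matrix completion, entries of a $d\times d$ matrix arrive one at a time, and each must be predicted before it is revealed. Stochastic gradient descent (SGD) on the factors has a cost per entry that does not grow with $d$, but its guarantees require uniformly random positions and an incoherent low rank matrix. Matrix multiplicative weights needs neither assumption, but it processes a whole $d\times d$ matrix in every round.

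We give an algorithm with both advantages. On every fixed sequence of $T\ge d$ positions and Lipschitz convex losses, its regret against all rank $k$ matrices with bounded entries is $O(\sqrt{kdT}\log T)$, which is optimal up to the logarithm. It reaches average regret $\epsilon$ after $\widetilde O(kd/\epsilon^2)$ rounds, with worst case time $\widetilde O(k^2/\epsilon^4)$ per round. Against adaptive adversaries we obtain such a guarantee up to factors $T^{o(1)}$. The main idea is to treat the step size of SGD as a complex variable. The same idea shows that Oja's algorithm, run with one random complex step size, attains the regret bound of matrix multiplicative weights for worst case online PCA with $O(dk)$ time per round and $O(dk)$ memory.
\end{abstract}

\section{Introduction}
A recommendation engine must keep predictions for a very large user--item matrix while ratings arrive one by one. The usual hypothesis is that a matrix of small rank $k$ explains the ratings well. If the rank is exactly $k$, the singular vectors are incoherent and the observed positions are uniformly random, then few entries determine the matrix~\cite{CR}. An engine needs more than this. It must absorb each rating quickly, and it has little control over which rating comes next.

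The standard fast method keeps a short vector $u_i$ for each user and $v_j$ for each item, and predicts $\ip{u_i,v_j}$. If the loss has derivative $g$ at the prediction, it takes the SGD step
\begin{equation}\label{eq:sgd}
u_i\leftarrow u_i-\eta g\,v_j,\qquad v_j\leftarrow v_j-\eta g\,u_i .
\end{equation}
Jin, Kakade and Netrapalli~\cite{JKN} proved that a renormalized form of \eqref{eq:sgd}, with $O(k^3)$ time per update, converges geometrically from a warm start. Their martingale argument needs each position to be a fresh uniform sample. Real streams are different. Users rate in bursts, items go in and out of fashion, and the ratings are only roughly of low rank.

Online learning has a model that allows all of this. Positions and ratings are arbitrary, and the algorithm is compared with the best matrix in hindsight. Hazan, Kale and Shalev-Shwartz~\cite{HKS} obtained nearly optimal regret in this model, at a cost of $\widetilde O(d^3)$ per round. To our knowledge, every algorithm with comparable regret takes time at least linear in $d$ per round. This paper asks whether that cost is necessary, and shows that it is not.

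\subsection{Our Contributions}
\begin{itemize}
\item We give an algorithm for online matrix completion with \emph{nearly optimal regret on every fixed sequence} and \emph{dimension-free updates} (Theorem~\ref{thm:main}). For fixed rank and accuracy, each round takes polylogarithmic time. There is no assumption of random sampling, incoherence or exact low rank, no warm start, and no dependence on a condition number. The result also covers online max-cut and online gambling.
\item Against \emph{adaptive} adversaries, we obtain the same regret deterministically in $O(d\log T)$ time per round (Theorem~\ref{thm:det}). A randomized algorithm has dimension-free updates up to factors $T^{o(1)}$ (Theorem~\ref{thm:adapt}). Table~\ref{tab} compares the bounds.
\item We show that \emph{complex step sizes} give non-convex multiplicative updates worst case guarantees. In particular, Oja's algorithm with a random complex step size has low regret for online PCA on every fixed sequence (Theorem~\ref{thm:pca}).
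\end{itemize}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
\textbf{Algorithm}&\textbf{Sequence}&\textbf{Guarantee}&\textbf{Time per round}\\\hline
SGD \cite{JKN}&uniform, incoherent, noiseless&local convergence&$O(k^3)$\\
Matrix weights \cite{HKS}&arbitrary, adaptive&$\widetilde O(\sqrt{kdT})$&$\widetilde O(d^3)$\\
\textbf{Theorem \ref{thm:det}}&arbitrary, adaptive&$\widetilde O(\sqrt{kdT})$&$\widetilde O(d)$\\
\textbf{Theorem \ref{thm:main}}&arbitrary, oblivious&$\widetilde O(\sqrt{kdT})$&$\widetilde O((T/d)^2)$\\
\textbf{Theorem \ref{thm:adapt}}&arbitrary, adaptive&$\sqrt{kdT}\,T^{o(1)}$&$(T/d)\,T^{o(1)}$ amortized\\\hline
\end{tabular}
\caption{The last four guarantees are regret bounds against rank $k$ matrices. Average regret $\epsilon$ corresponds to $T/d\approx k/\epsilon^2$. The notation $\widetilde O$ hides logarithmic factors.}
\label{tab}
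\end{table}

\subsection{Related Work}
\textbf{Uniformly sampled entries}: Zhang, Chiu and Zhang~\cite{ZCZ} removed the condition number from the local rate of SGD by preconditioning. Offline, there are now fast algorithms~\c{}\cite{KLLST} and optimal or nearly optimal sample bounds~\cite{CLY,Har}. These works recover the matrix to any precision under strong assumptions. Our guarantee concerns prediction, and a polynomial dependence on $1/\epsilon$ is unavoidable for it.

\textbf{Arbitrary sequences}: Besides~\cite{HKS}, there are algorithms based on random playout~\cite{CBS,RSS}, log-determinant regularization~\cite{Chr}, spectral potentials~\cite{FRS}, and matrix weights with side information~\cite{HPT}. Each performs a spectral computation or solves a convex program on the accumulated data in order to predict. Like them, we do not require the predictions to come from a matrix of rank $k$.

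\textbf{Online PCA}: Matrix multiplicative weights solves this problem with an eigendecomposition per round~\cite{WK}. Hazan, Kale and Warmuth~\cite{HKW} asked whether $O(d^2)$ time per round suffices for the same regret. The faster methods of~\cite{GHM,AL,CDST} store the cumulative matrix and multiply by it repeatedly in each round. Oja's algorithm~\cite{Oja} stores only its iterate, but the regret bounds we know for it restrict the sequence~\cite{AL,Gar}.

\textbf{Sources of our techniques}: Our starting point is the multivariate Golden--Thompson inequality of Sutter, Berta and Tomamichel~\cite{SBT}, which was applied to concentration in~\cite{GLSS}. It rests on the fact that imaginary powers of positive matrices are unitary. Lemma~\ref{lem:cert} is a finite, polynomial form of that principle. Predicting so that a potential cannot grow is standard, and is done for matrices in~\cite{FRS}. Our clipping rule comes from~\cite{CO,Cut}. Layers of learners appear in online boosting~\cite{BKL}, and fresh sketches are used against adaptivity in~\cite{BJWY}.

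\subsection{Outline}
Section~\ref{sec:pre} sets up the problem. Section~\ref{sec:res} states the algorithms and theorems, and Section~\ref{sec:sketch} explains the proofs through their main lemmas. Section~\ref{sec:con} lists open questions. The Appendix contains complete proofs.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, $e_a$ for a standard basis vector, and $\ii=\sqrt{-1}$. The map $\clip$ is the projection of $\R$ onto $[-1,1]$. Running times count arithmetic operations. Rows and columns of a matrix are called \emph{nodes}, and they form two disjoint sets. A \emph{sketch of width $r$} is a matrix with $r$ columns and independent uniform entries in $\{\pm r^{-1/2}\}$. We use two known results.

\begin{fact}[\cite{Ach}, with polarization]\label{fact:jl}
For a sketch $G$ of width $r$, fixed row vectors $u,v$, and $0<\zeta\le1/2$,
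\[
\Pr\big(|\ip{uG,vG}-\ip{u,v}|>\zeta\norm u\norm v\big)\le4e^{-r\zeta^2/8}.
\]
\end{fact}

\begin{fact}[\cite{SBT}]\label{fact:sbt}
Let $\theta$ have density $\beta(\theta)=\frac\pi2(1+\cosh\pi\theta)^{-1}$ on $\R$. For Hermitian matrices $H_1,\dots,H_T$,
\[
\lambda_{\max}(H_1+\dots+H_T)\le\E_\theta\ln\norm{e^{(1+\ii\theta)H_T}\cdots e^{(1+\ii\theta)H_1}}.
\]
\end{fact}

\subsection{Problem statement and assumptions}
Let $d=\max(d_1,d_2)\ge2$ and $T\ge d$. In round $t=1,\dots,T$, the algorithm receives a position $(i_t,j_t)$ of a $d_1\times d_2$ matrix and predicts $\hat y_t\in[-1,1]$. It then receives a convex $1$-Lipschitz loss $f_t:[-1,1]\to\R$, for example $f_t(y)=|y-y_t|$ for a rating $y_t$. We write $f_t'$ for a fixed choice of subgradient with values in $[-1,1]$, evaluated at unit cost. The regret against $M\in[-1,1]^{d_1\times d_2}$ is
\[
\Reg(M)=\sum_{t=1}^T\big(f_t(\hat y_t)-f_t(M_{i_tj_t})\big).
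\]
An \emph{adaptive} adversary may react to past predictions. An \emph{oblivious} adversary fixes the sequence independently of the algorithm's random bits, without showing it in advance.

A \emph{factorization} of $M$ assigns a vector $x_v$ to each node so that $M_{ij}=\ip{x_i,x_j}$. For $\gamma\ge1$, let $\mathcal M_\gamma$ be the set of matrices with entries in $[-1,1]$ that have a factorization with all $\norm{x_v}^2\le\gamma$. This is a max-norm constraint. Every matrix of rank $k$ with entries in $[-1,1]$ lies in $\mathcal M_{\sqrt k}$~\cite{LMSS}.

\section{Main Results}\label{sec:result}\label{sec:res}
We begin with online PCA, where the effect of a complex step size is easiest to see. We then turn to matrix completion.

\subsection{Symmetric PSD Case: Online PCA}
In round $t$ the algorithm plays a matrix $P_t$ in the convex hull $\mathcal P_k$ of the real rank $k$ orthogonal projections. It then sees a real symmetric $d\times d$ matrix $0\preceq A_t\preceq I$ and collects $\tr(P_tA_t)$. Algorithm~\ref{alg:oja} is Oja's algorithm with its step size multiplied by $1+\ii\theta$.

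\begin{algorithm}[!ht]
\caption{Oja's algorithm with a complex step size}\label{alg:oja}
\begin{algorithmic}
\STATE Draw $\theta\sim\beta$ and a uniformly random $Q_0\in\mathbb C^{d\times k}$ with orthonormal columns.
\FOR{$t=1,\dots,T$}
\STATE Play $P_t=\operatorname{Re}(Q_{t-1}Q_{t-1}^*)$ and observe $A_t$.
\STATE Let $Q_t$ be an orthonormal basis for the columns of $e^{\eta(1+\ii\theta)A_t/2}Q_{t-1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pca}
For every fixed sequence and every real $\eta$, Algorithm~\ref{alg:oja} satisfies
\[
(e^\eta-1)\,\E\sum_t\tr(P_tA_t)\ \ge\ \max_{P\in\mathcal P_k}\eta\sum_t\tr(PA_t)-k\ln\frac{ed}k .
\]
If each $A_t$ is given as $a_ta_t^\top$, the algorithm uses $O(dk)$ memory and $O(dk)$ time per round. In this case the choice $\eta=\sqrt{2k\ln(ed/k)/T}$ gives expected regret at most $\sqrt{2Tk\ln(ed/k)}$.
\end{theorem}
\noindent\textbf{Remarks}:
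\begin{itemize}
\item Take $k=1$ and $\eta<0$. The theorem is then the matrix Hedge bound for variance minimization, with $\ln(ed)$ in place of $\ln d$. For oblivious sequences and expected regret, this answers the question of~\cite{HKW}, with time $O(d)$.
\item The matrix $P_t$ is kept in factored form and has rank at most $2k$. A real projection with mean $P_t$ can be sampled from its eigendecomposition, as in~\cite{WK}, in time $O(dk^2)$.
\end{itemize}

\subsection{General Case}
In matrix completion the gradients depend on the predictions, so we cannot fix one value of $\theta$. We instead run all step sizes $z\eta$ at once, by storing each vector as a truncated power series in $z$. Only real arithmetic is needed. Fix an integer $1\le h\le T$, and set
\[
\eta=\frac1{8h},\qquad L=\lceil3\log_2T\rceil+2 .
\]
Each node owns a few \emph{slots}, which are replaced over time. Slot $a$ stores a tuple $u_a=(u_{a,0},\dots,u_{a,L})$ of row vectors, representing $\sum_mz^mu_{a,m}$. Norms and inner products of tuples are those of the concatenated vectors. Multiplication by $z$ is the shift $\sh u_a=(0,u_{a,0},\dots,u_{a,L-1})$.

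A \emph{step} on two slots $a,b$, with score $p\in\R$ and loss $f$, first sets
\begin{equation}\label{eq:g}
\hat y=\clip(p),\qquad
g=\begin{cases}0&\text{if }f'(\hat y)(p-\hat y)<0,\\ f'(\hat y)&\text{otherwise.}\end{cases}
\end{equation}
It then replaces $u_a,u_b$ by the solution of
\begin{equation}\label{eq:step}
u_a'=u_a-\eta g\,\sh\frac{u_b+u_b'}2,\qquad u_b'=u_b-\eta g\,\sh\frac{u_a+u_a'}2 .
\end{equation}
This is the midpoint form of \eqref{eq:sgd}. Because of the shift, it is solved by one pass over $m=0,\dots,L$. Algorithm~\ref{alg:det} applies the step to vectors of full width.

\begin{algorithm}[!ht]
\caption{Online matrix completion (deterministic)}\label{alg:det}
\begin{algorithmic}
\STATE A new slot $a$ starts at $u_a=(e_a^\top,0,\dots,0)$.
\FOR{$t=1,\dots,T$}
\STATE Receive $(i,j)$. Give each of $i,j$ a new slot if it has none, or if its slot has made $h^2$ steps.
\STATE Let $a,b$ be their slots. If this is the $c$-th step of $a$, put $w_a=2-c/h^2$. Define $w_b$ likewise.
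\STATE Put $p=w_a\ip{u_a,\sh u_b}+w_b\ip{u_b,\sh u_a}$ and predict $\clip(p)$.
\STATE Observe $f_t$ and make a step on $a,b$ with score $p$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:det}
Let $n_v$ be the number of rounds that involve node $v$. On every sequence, for every $M\in[-1,1]^{d_1\times d_2}$ and every factorization of $M$, Algorithm~\ref{alg:det} satisfies
\begin{equation}\label{eq:reg}
\Reg(M)\le8\sum_v\Big(h+\frac{n_v}h\Big)\big(1+2L\norm{x_v}^2\big).
\end{equation}
On $\mathcal M_\gamma$ this gives $\Reg(M)\le48L\gamma(dh+T/h)$. For $h=\lceil\sqrt{T/d}\,\rceil$, the regret is $O(\gamma\sqrt{dT}\log T)$ and each round takes time $O(d\log T)$.
\end{theorem}

Algorithm~\ref{alg:main} replaces the wide vectors by short ones. Each row vector now consists of $h$ blocks of length
\[
r=\big\lceil32h^2\ln\big(16hT^2(L+1)^2/\delta\big)\big\rceil ,
\]
where $\delta\in(0,1)$ is the failure probability. We write $\ip{\cdot,\cdot}_s$ for the inner product that uses only the $s$-th block of each row vector.

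\begin{algorithm}[!ht]
\caption{Online matrix completion (dimension-free)}\label{alg:main}
\begin{algorithmic}
\STATE Slots are labeled by a node and an integer, and are created at first use.
\STATE A new slot $a$ starts at $u_a=(\xi_a,0,\dots,0)$, with $\xi_a$ uniform in $\{\pm r^{-1/2}\}^{hr}$.
\FOR{$t=1,\dots,T$}
\STATE Receive $(i,j)$. Let $c_i,c_j$ count the rounds involving $i,j$ so far, including this one.
\FOR{$s=1,\dots,h$}
\STATE Put $a_s=(i,\lceil c_i/h\rceil-s)$ and $b_s=(j,\lceil c_j/h\rceil-s)$.
\STATE Put $p_s=(2-s/h)\big(\ip{u_{a_s},\sh u_{b_s}}_s+\ip{u_{b_s},\sh u_{a_s}}_s\big)$.
\ENDFOR
\STATE Predict $\frac1h\sum_s\clip(p_s)$.
\STATE Observe $f_t$. For each $s$, make a step on $a_s,b_s$ with score $p_s$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main theorem]\label{thm:main}
Fix any sequence of positions and losses. With probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies \eqref{eq:reg} for all $M\in[-1,1]^{d_1\times d_2}$ and all factorizations simultaneously. Every round takes time $O(h^4\log T\log(T/\delta))$, and the memory is $O(d)$ times this quantity.

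In particular, for $h=\lceil\sqrt{T/d}\,\rceil$, every round takes time $O((T/d)^2\log T\log(T/\delta))$, and
\[
\Reg(M)=O\big(\sqrt{kdT}\,\log T\big)\quad\text{for all $k$ and all }M\in[-1,1]^{d_1\times d_2}\text{ of rank at most }k,
\]
where $k\ge1$.
\end{theorem}
\noindent\textbf{Remarks}:
\begin{itemize}
\item For a target rank $k$ and accuracy $\epsilon\in(0,1)$, take $h=\min\{T,\lceil48L\sqrt k/\epsilon\rceil\}$. The regret is at most $\epsilon T+O(kd\epsilon^{-1}\log^2T)$, and each round takes time $\widetilde O(k^2/\epsilon^4)$.
\item Regret $\Omega(\sqrt{kdT})$ is unavoidable for $k\le\min(d_1,d_2)$ and $T\ge kd$. Indeed, a matrix of rank at most $k$ can take arbitrary values on a block of $kd$ entries. Present each of these entries $\lfloor T/kd\rfloor$ times with independent random signs as ratings, under the absolute loss.
\item The matrix of a cut lies in $\mathcal M_1$, and the comparison matrix of a ranking lies in $\mathcal M_{O(\log d)}$~\cite{HKS}. So online max-cut and online gambling have regret $\widetilde O(\sqrt{dT})$ with the same update time.
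\end{itemize}

\subsection{Adaptive Adversaries}
An adaptive adversary can learn the random vectors of Algorithm~\ref{alg:main} from the predictions. For this case we use a different algorithm, which redraws its randomness at several time scales. It is described in Appendix~\ref{app:adapt}.

\begin{theorem}\label{thm:adapt}
For every integer $1\le K\le\log_2T$, there is an algorithm with amortized time
\[
O\big(KT^{1/K}(T/d)\log T\log(T/\delta)\big)
\]
per round and the following guarantee. Against any adaptive adversary, with probability at least $1-\delta$,
\[
\Reg(M)\le(C\log T)^K\gamma\sqrt{dT}\qquad\text{for all }\gamma\ge1\text{ and }M\in\mathcal M_\gamma ,
\]
where $C$ is an absolute constant. For $K\approx\sqrt{\log T}$, both $KT^{1/K}$ and $(C\log T)^K$ are $T^{o(1)}$.
\end{theorem}

\section{Proof Sketch}\label{sec:sketch}
Consider any sequence of $n\le T^2$ steps on slots of full width, started at $u_a=(e_a^\top,0,\dots,0)$. Let $N\le2n$ be the number of slots used, and let $U_m\in\R^{N\times N}$ have rows $u_{a,m}$. By \eqref{eq:step},
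\[
U_0=I,\qquad U_1=-\eta\sum_{\text{steps}}g\,(e_ae_b^\top+e_be_a^\top).
\]
Thus $U_1$ is the accumulated gradient, and the regret is small when $\norm{U_1}$ is small. A spectral norm is a global quantity, which is why earlier algorithms need global computations. Our first lemma replaces it by a very weak condition.

\begin{lemma}\label{lem:cert}
If $\norm{U_L}\le2^L/n$ after every step, then $\norm{U_1}\le4L$ at the end.
\end{lemma}

The reason is that a step with an imaginary step size is unitary. So the polynomial $\sum_mz^mU_m$ stays bounded on a segment of the imaginary axis. A bounded polynomial of degree $L$ has derivative $O(L)$ at the center of the segment.

It therefore suffices to keep the \emph{energy} $\sum_a\norm{u_a}^2$ polynomially bounded. A step changes only two terms of this sum.

\begin{lemma}\label{lem:energy}
Let $w_a,w_b\in[1,2]$, and put $q=w_a\ip{u_a,\sh u_b}+w_b\ip{u_b,\sh u_a}$. A step on $a,b$ increases $w_a\norm{u_a}^2+w_b\norm{u_b}^2$ by at most
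\[
-2\eta gq+5\eta^2\big(\norm{u_a}^2+\norm{u_b}^2\big).
\]
\end{lemma}

The algorithms use $q$, or an estimate of it, as the score. Slowly decreasing weights pay for the second order term. This gives the hypothesis of the next lemma.

\begin{lemma}\label{lem:regret}
Suppose that after every step
\begin{equation}\label{eq:inv}
\sum_a\norm{u_a}^2\le2N-2\eta\sum_{\text{steps so far}}gp .
\end{equation}
Let $(x_a)$ be any vectors with $|\ip{x_a,x_b}|\le1$ whenever $a,b$ share a step. Then
\[
\sum_{\text{steps}}\big(f(\hat y)-f(\ip{x_a,x_b})\big)\le8h\sum_a\big(1+2L\norm{x_a}^2\big).
\]
\end{lemma}

Theorem~\ref{thm:det} follows quickly. For Theorem~\ref{thm:main}, we would like to store $u_aG$ for a sketch $G$. The obstacle is feedback. The sketch affects the scores, which affect the gradients, which affect the vectors being sketched. This happens even when the adversary is oblivious.

Algorithm~\ref{alg:main} is arranged to limit the feedback. Say that the step on $a_s,b_s$ is in \emph{layer} $s$. A slot passes through the layers in increasing order and makes at most $h$ steps in each. So information flows only from lower layers to higher ones, whatever the order of the entries. Layer $s$ reads its own sketch, which is independent of every vector entering the layer.

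Feedback remains within a layer. However, $\eta h=1/8$, so each vector there is a combination of entering vectors with coefficients of bounded $\ell_1$ norm. Accuracy on pairs of entering vectors then controls every score, whatever gradients occur.

\section{Conclusion}\label{sec:con}
Fast updates for online matrix completion do not require random sampling. Nearly optimal regret is attainable on every fixed sequence by touching only the data of the current user and item.

Three questions remain open. Can the update time be made independent of $\epsilon$? Can the factors $T^{o(1)}$ for adaptive adversaries be made polylogarithmic? Is there a natural update rule that has our worst case guarantee and also converges geometrically under the assumptions of~\cite{JKN}?

\newpage
\appendix

\section{Proof of Symmetric PSD Case}
\begin{proof}[Proof of Theorem~\ref{thm:pca}]
The real part of a Hermitian projection of rank $k$ has trace $k$ and spectrum in $[0,1]$, so $P_t\in\mathcal P_k$. Since $A_t$ is real and symmetric, $\tr(P_tA_t)=\tr(Q_{t-1}^*A_tQ_{t-1})$. Put
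\[
F=e^{\eta(1+\ii\theta)A_T/2}\cdots e^{\eta(1+\ii\theta)A_1/2}.
\]
We bound $\ln\det(Q_0^*F^*FQ_0)$ from both sides.

\paragraph{Upper bound:} The phase cancels in each Gram matrix, and $e^{\eta A_t}\preceq I+(e^\eta-1)A_t$ by convexity. Hence
\[
\ln\det(Q_0^*F^*FQ_0)=\sum_t\ln\det(Q_{t-1}^*e^{\eta A_t}Q_{t-1})\le(e^\eta-1)\sum_t\tr(P_tA_t).
\]

\paragraph{Lower bound:} Let the columns of $V$ be the top $k$ right singular vectors of $F$. The norm of the exterior power $\wedge^kF$ is the product of the top $k$ singular values, so
\[
\ln\det(Q_0^*F^*FQ_0)\ge2\ln\norm{\wedge^kF}+\ln|\det(V^*Q_0)|^2 .
\]
For Hermitian $A$ we have $\wedge^ke^{zA}=e^{zA^{[k]}}$, where $A^{[k]}$ is the additive compound. This matrix is Hermitian and linear in $A$, and its largest eigenvalue is the sum of the $k$ largest eigenvalues of $A$. Fact~\ref{fact:sbt}, applied to the matrices $\eta A_t^{[k]}/2$, gives
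\[
2\,\E\ln\norm{\wedge^kF}\ge\max_{P\in\mathcal P_k}\eta\sum_t\tr(PA_t).
\]

The matrix $V$ is independent of $Q_0$. Write $Q_0=Z(Z^*Z)^{-1/2}$ with $Z$ a standard complex Gaussian matrix. Then $|\det(V^*Q_0)|^2=|\det(V^*Z)|^2/\det(Z^*Z)$. By Gram--Schmidt, the numerator is a product of Gamma variables with shapes $1,\dots,k$, and the denominator is such a product with shapes $d-k+1,\dots,d$. The expected logarithm of a Gamma variable of shape $j$ is the harmonic number $\mathcal H_{j-1}$ minus Euler's constant. Therefore
\[
\E\ln|\det(V^*Q_0)|^2\ge\sum_{j=1}^k\mathcal H_{j-1}-k\mathcal H_d=k(\mathcal H_k-1-\mathcal H_d)\ge-k\ln\frac{ed}k .
\]
Combining the two bounds proves the inequality.

\paragraph{Rank one inputs:} The best total gain is at most $T$. For $\eta>0$ we have $1-\eta/2\le\eta/(e^\eta-1)\le1$, so the expected regret is at most $\eta T/2+k\ln(ed/k)/\eta$. The update adds a rank one matrix to $Q_{t-1}$, and the new Gram matrix is the identity plus a rank one matrix. Both the update and the orthonormalization therefore take time $O(dk)$.
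\end{proof}

\section{Proof of General Case}
\subsection{Properties of the Step}
\begin{proof}[Proof of Lemma~\ref{lem:cert}]
Let $U(z)=\sum_{m=0}^Lz^mU_m$. For one step, put $H=-\eta g(e_ae_b^\top+e_be_a^\top)$ and mark the new state by a prime. Equation \eqref{eq:step} says that $U_0'=U_0$ and
\[
U_m'-\tfrac12HU_{m-1}'=U_m+\tfrac12HU_{m-1}\qquad(1\le m\le L).
\]
Multiplying by $z^m$ and summing gives
\[
(I-\tfrac z2H)\,U'(z)=(I+\tfrac z2H)\,U(z)-\tfrac12z^{L+1}H(U_L+U_L').
\]
Let $z$ be purely imaginary with $|z|\le1/2$. Since $H$ is real and symmetric, $(I-\frac z2H)^{-1}$ has norm at most $1$, and $(I-\frac z2H)^{-1}(I+\frac z2H)$ is unitary. Also $\norm H\le1$. Hence $\norm{U'(z)}\le\norm{U(z)}+1/n$. Initially $U(z)=I$, so $\norm{U(z)}\le2$ at the end.

For real unit vectors $x,y$, the function $\phi(\tau)=\operatorname{Im}\,x^\top U(\ii\tau/2)y$ is a real polynomial of degree at most $L$. It is bounded by $2$ on $[-1,1]$, and its derivative at $0$ is $\frac12x^\top U_1y$. Bernstein's inequality for polynomials bounds this derivative by $2L$.
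\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Let $u=(u_a,u_b)$ and $Ju=(\sh u_b,\sh u_a)$, so that $\norm J\le1$. The increment $v=u'-u$ satisfies
\[
v=-\eta gJu-\tfrac12\eta gJv .
\]
Since $\eta\le1/8$, this gives $\norm v\le\frac{16}{15}\eta\norm u$ and $\norm{v+\eta gJu}\le\frac8{15}\eta^2\norm u$. In the inner product weighted by $w_a,w_b$ we have $q=\ip{u,Ju}_w$. The weights are at most $2$, so
\[
\norm{u'}_w^2-\norm u_w^2=-2\eta gq+2\ip{u,v+\eta gJu}_w+\norm v_w^2\le-2\eta gq+\Big(\frac{32}{15}+\frac{512}{225}\Big)\eta^2\norm u^2 .
\]
The constant is less than $5$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
The rule \eqref{eq:g} ensures that
\begin{equation}\label{eq:clip}
g\hat y\le gp,\qquad f(\hat y)-f(y)\le g(\hat y-y)\quad\text{for all }y\in[-1,1].
\end{equation}
If $g=f'(\hat y)$ was kept, this follows from the rule and convexity. Otherwise, either $\hat y=1$ and $f'(\hat y)<0$, or $\hat y=-1$ and $f'(\hat y)>0$. Then $\hat y$ minimizes $f$, and \eqref{eq:clip} holds with $g=0$.

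By \eqref{eq:inv} and \eqref{eq:clip}, after every step
\[
0\le\sum_a\norm{u_a}^2\le2N-2\eta\sum g\hat y\le5n .
\]
This has two consequences. First, $\sum g\hat y\le N/\eta$. Second, $\norm{U_L}\le\sqrt{5n}\le2^L/n$, because $n\le T^2$ and $2^L\ge4T^3$. So Lemma~\ref{lem:cert} applies. If $X$ is the Gram matrix of the vectors $x_a$, then
\[
-\sum_{\text{steps}}g\ip{x_a,x_b}=\frac1{2\eta}\tr(U_1X)\le\frac{2L}\eta\sum_a\norm{x_a}^2 .
\]
Add the two bounds and use \eqref{eq:clip} with $1/\eta=8h$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}
Give each slot weight $2$ before its first step, and afterwards the weight used in its latest step. The weighted energy $\Phi=\sum_aw_a\norm{u_a}^2$ starts at $2N$ and is always at least the energy.

Just before a step on $a,b$, both weights fall by $1/h^2$. This lowers $\Phi$ by $(\norm{u_a}^2+\norm{u_b}^2)/h^2$, which covers the second order term in Lemma~\ref{lem:energy}. Since $p=q$, each round increases $\Phi$ by at most $-2\eta gp$. This proves \eqref{eq:inv} on every sequence.

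Node $v$ uses at most $1+n_v/h^2$ slots. Assign $x_v$ to each of them. Lemma~\ref{lem:regret} then gives \eqref{eq:reg}. The bound on $\mathcal M_\gamma$ follows because there are at most $2d$ nodes and $\sum_vn_v=2T$. A round takes time $O(NL)$, and $N\le2d+2T/h^2\le4d$ for the stated $h$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
The $h$ steps of a round use disjoint slots, so we may regard them as consecutive. There are $n=hT\le T^2$ steps in total. The slots involved in each step are determined by the fixed sequence of positions.

Let $G_s\in\R^{N\times r}$ have the $s$-th block of $\xi_a$ as its row $a$. Then $G_1,\dots,G_h$ are independent sketches. In this proof, $u_a$ denotes the \emph{full width} tuple that starts at $(e_a^\top,0,\dots,0)$ and is updated with the gradients computed by the algorithm. Since \eqref{eq:step} is linear, the $s$-th block of the stored tuple is $u_aG_s$, where $G_s$ acts on each component. A step in layer $s$ has weight $w=2-s/h$. Its score $p$ and the quantity $q$ of Lemma~\ref{lem:energy} are
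\[
p=w\big(\ip{u_aG_s,\sh u_bG_s}+\ip{u_bG_s,\sh u_aG_s}\big),\qquad q=w\big(\ip{u_a,\sh u_b}+\ip{u_b,\sh u_a}\big).
\]

\paragraph{Independence of the entering vectors:} A slot $(v,\alpha)$ is in layer $\lceil c_v/h\rceil-\alpha$. So it visits consecutive layers in increasing order, and makes at most $h$ steps in each. If slot $a$ ever visits layer $s$, let $y_a^s$ be the value of $u_a$ just before its first step there. This is either its initial value or its value after a step in layer $s-1$.

The tuples $y_a^s$, the sketch $G_s$ and the fixed sequence determine all scores, gradients and states in layer $s$. By induction on $s$, the tuples $y_a^s$ are functions of $G_1,\dots,G_{s-1}$. They are therefore independent of $G_s$.

At most $2T$ slots visit a layer. Apply Fact~\ref{fact:jl} with $\zeta=1/(2h)$ to all pairs of components of the tuples $y_a^s$, for each $s$. The total failure probability is at most $h\,(2T(L+1))^2\cdot4e^{-r/(32h^2)}\le\delta$. Outside this event, Cauchy--Schwarz over the components gives
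\begin{equation}\label{eq:atoms}
\big|\ip{\sh^my_a^sG_s,\sh^{m'}y_b^sG_s}-\ip{\sh^my_a^s,\sh^{m'}y_b^s}\big|\le\frac1{2h}\norm{y_a^s}\norm{y_b^s}
\end{equation}
for all $s,a,b$ and all $m,m'\ge0$. The rest of the proof is deterministic.

\paragraph{Growth within a layer:} Fix $s$. On the span of the tuples $\sh^my_b^s$, define the norm
\[
\rho(u)=\inf\Big\{\sum_{b,m}|c_{b,m}|\,\norm{y_b^s}\ :\ u=\sum_{b,m}c_{b,m}\sh^my_b^s\Big\}.
\]
It satisfies $\norm u\le\rho(u)$ and $\rho(\sh u)\le\rho(u)$. The solution of \eqref{eq:step} is obtained by applying polynomials in $\sh$ to $u_a$ and $u_b$, so all states in layer $s$ lie in this span.

For a step in this layer, let $\mu$ be the larger of $\rho(u_a'-u_a)$ and $\rho(u_b'-u_b)$. Equation \eqref{eq:step} gives $\mu\le\eta(\rho(u_a)+\rho(u_b))+\eta\mu/2$, and hence $\mu\le\frac{16}{15}\eta(\rho(u_a)+\rho(u_b))$.

Now stop after any step of the algorithm, and consider the slots that have entered layer $s$ so far. Let $Y_s$ be the sum of $\norm{y_a^s}^2$ over them. Let $\rho_a$ be the largest value of $\rho(u_a)$ that slot $a$ has had in this layer. Then
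\[
\rho_a\le\norm{y_a^s}+\frac{16\eta}{15}\sum_{b}(\rho_a+\rho_b),
\]
where the sum runs over the partners $b$ of the steps that $a$ has made in layer $s$, with multiplicity. These steps form a multigraph of maximum degree at most $h$. Its degree matrix plus its adjacency matrix has norm at most $2h$. Taking Euclidean norms over $a$, we obtain
\[
\Big(\sum_a\rho_a^2\Big)^{1/2}\le\sqrt{Y_s}+\frac4{15}\Big(\sum_a\rho_a^2\Big)^{1/2}.
\]
Thus $\sum_a\rho_a^2\le2Y_s$, and
\begin{equation}\label{eq:layer}
\sum_{\text{steps so far in layer }s}(\rho_a^2+\rho_b^2)\le2hY_s .
\end{equation}

\paragraph{Energy inequality:} By bilinearity, \eqref{eq:atoms} and $w\le2$, each of these steps satisfies
\[
|p-q|\le\frac{2\rho_a\rho_b}h\le\frac{\rho_a^2+\rho_b^2}h .
\]
Give a slot weight $2$ before its first step, and weight $2-s/h$ from the moment it enters layer $s$ until it enters another. The weighted energy $\Phi$ starts at $2N$. When slot $a$ enters layer $s$, it falls by at least $\norm{y_a^s}^2/h$. Lemma~\ref{lem:energy} and \eqref{eq:layer} now give
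\[
\Phi\le2N-2\eta\sum gp+\sum_sY_s\Big[\Big(5\eta^2+\frac{2\eta}h\Big)2h-\frac1h\Big].
\]
The bracket equals $-11/(32h)$. All weights are at least $1$, so \eqref{eq:inv} holds after every step.

\paragraph{Regret and running time:} Node $v$ uses at most $\lceil n_v/h\rceil+h-1\le h+n_v/h$ slots. Assign $x_v$ to each of them. By convexity, $f_t(\hat y_t)\le\frac1h\sum_sf_t(\clip(p_s))$. Dividing the bound of Lemma~\ref{lem:regret} by $h$ therefore gives \eqref{eq:reg}.

A round touches $2h$ slots, each holding $(L+1)hr$ numbers. So it takes time $O(h^2Lr)=O(h^4\log T\log(T/\delta))$. A slot that has left layer $h$ is never used again, so each node stores only $h$ slots. The claim for rank $k$ follows from the inclusion in $\mathcal M_{\sqrt k}$. \qed

\section{Proof for Adaptive Adversaries}\label{app:adapt}
\paragraph{Setup:} Put $h=\lceil\sqrt{T/d}\,\rceil$ and assign slots as in Algorithm~\ref{alg:det}. Each slot takes part in at most $h^2$ rounds, and at most $4d$ slots are used. Number the slots in order of creation within $\{1,\dots,2T\}$. If round $t$ uses slots $a_t,b_t$ and gradient $g_t$, define for a set $\mathcal I$ of rounds
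\[
R_{\mathcal I}=-\sum_{t\in\mathcal I}g_t(e_{a_t}e_{b_t}^\top+e_{b_t}e_{a_t}^\top),\qquad
\Delta_{\mathcal I}=\frac1{4h^2}\sum_{t\in\mathcal I}(e_{a_t}e_{a_t}^\top+e_{b_t}e_{b_t}^\top)\preceq\tfrac14I .
\]
The matrix $R_{\mathcal I}$ is bipartite, so $\norm{R_{\mathcal I}}=\lambda_{\max}(R_{\mathcal I})$. Set
\[
B=\lceil T^{1/K}\rceil,\qquad\lambda=1+\ln(5T^3),\qquad\eta_\ell=\frac{\lambda^{1-\ell}}{12h}.
\]
At level $\ell=1,\dots,K$, divide time into \emph{windows} of length $B^\ell$, and divide each window into \emph{batches} of length $B^{\ell-1}$. All open batches and windows end at time $T$. A batch of level $\ell+1$ is a window of level $\ell$, and level $K$ has a single window. Fix a Taylor polynomial $\varphi$ of $e^{x/2}$, of degree $O(\lambda)$, with $|\varphi(x)^2e^{-x}-1|\le1/(100h)$ for $|x|\le\lambda+1$.

\paragraph{The algorithm:} At the start of a batch of level $\ell$, let $\mathcal J$ be the completed part of the current window, and put $A=\eta_\ell R_{\mathcal J}-\Delta_{\mathcal J}$. Draw a fresh sketch $G$ of width $r=O(h^2\log(T/\delta))$, and set $V=\varphi(A)G$ and $W=0$. Subscripts on $V$ and $W$ denote rows.

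In a round with slots $a,b$, each level computes from its own $V$ and $W$
\[
p_\ell=\eta_\ell\big(2\ip{V_a,V_b}+8\ip{W_a,V_b}+8\ip{W_b,V_a}\big).
\]
The algorithm puts $p=T^{-2}\sum_\ell p_\ell$, predicts $\hat y=\clip(p)$, and obtains $g$ from \eqref{eq:g}. Each level then updates $W_a\leftarrow W_a-\eta_\ell gV_b$ and $W_b\leftarrow W_b-\eta_\ell gV_a$. Thus $W=HV$, where $H=\eta_\ell R_{\mathcal I}$ and $\mathcal I$ is the completed part of the current batch.

\paragraph{Accuracy of the sketches:} Write $X=e^A$. We claim that with probability at least $1-\delta$, in every batch with $\norm A\le\lambda+1$,
\begin{align}
|\ip{V_a,V_b}-X_{ab}|&\le\tfrac1{4h}(X_{aa}+X_{bb})&&\text{for all }a,b,\label{eq:i}\\
v^\top Xv&\le2\norm{V^\top v}^2&&\text{for all $v$ with at most $h^2$ nonzero entries.}\label{eq:ii}
\end{align}
Indeed, $\varphi(A)^2$ lies between $(1-\frac1{100h})X$ and $(1+\frac1{100h})X$, and $G$ is independent of $A$. So \eqref{eq:i} follows from Fact~\ref{fact:jl} with $\zeta=1/(4h)$. By the net argument of~\cite{BDDW}, a sketch preserves all squared norms in a fixed subspace of dimension $h^2$ up to a factor $1\pm\frac14$, except with probability $e^{O(h^2)-\Omega(r)}$. A union bound over the at most $(2T)^{h^2}$ supports gives \eqref{eq:ii}. There are at most $KT$ batches, which proves the claim. Both properties are uniform over the adversary's later choices.

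\paragraph{The potential:} For each level define
\[
\Psi_\ell=\tr X+\ip{V,W}+4\norm W_F^2-\tfrac14\tr(X\Delta_{\mathcal I}).
\]
By \eqref{eq:i}, $\norm{V_a}^2\le\frac32X_{aa}$. Since $\ip{V,W}+4\norm W_F^2\ge-\norm V_F^2/16$, it follows that $\Psi_\ell\ge0$. One round increases $\Psi_\ell$ by
\[
-gp_\ell+4\eta_\ell^2g^2\big(\norm{V_a}^2+\norm{V_b}^2\big)-\frac{X_{aa}+X_{bb}}{16h^2}\le-gp_\ell .
\]

Suppose that $\norm H\le1$ at the end of a batch, and write $\Delta=\Delta_{\mathcal I}$. We have $e^x\le1+x+x^2$ for $x\le1$, and $(H-\Delta)^2\preceq2H^2+\Delta/2$. The Golden--Thompson inequality therefore gives
\[
\tr e^{A+H-\Delta}\le\tr X+\tr(XH)+2\tr(XH^2)-\tfrac12\tr(X\Delta).
\]
By \eqref{eq:i}, $\tr(XH)\le\ip{V,W}+\frac16\tr(X\Delta)$. Each column of $H$ has at most $h^2$ nonzero entries, so \eqref{eq:ii} gives $\tr(XH^2)\le2\norm W_F^2$. Hence
\begin{equation}\label{eq:refresh}
\tr e^{A+H-\Delta}\le\Psi_\ell .
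\end{equation}
So starting the next batch of the same window does not increase $\Psi_\ell$. Starting a new window resets $\Psi_\ell$ to $2T$, and there are at most $T+K\le2T$ windows in total.

\paragraph{Induction:} As long as $\norm A\le\lambda+1$ has held at each start of a batch and $\norm H\le1$ at each end, the bounds above and \eqref{eq:clip} give
\begin{equation}\label{eq:total}
0\le\sum_\ell\Psi_\ell\le4T^2-T^2\sum_tg_t\hat y_t\le5T^3 .
\end{equation}
We verify both conditions by induction on time, treating batches that end together in increasing order of level. At level $1$ a batch is a single round, so $\norm H\le1$. Whenever a batch ends with $\norm H\le1$, \eqref{eq:refresh} and \eqref{eq:total} give
\[
\eta_\ell\norm{R_{\mathcal J\cup\mathcal I}}\le\ln(5T^3)+\tfrac14\le\lambda .
\]
This gives $\norm A\le\lambda+1$ for the next batch. If the window has also ended, it gives $\norm H\le1$ at level $\ell+1$, because $\eta_{\ell+1}=\eta_\ell/\lambda$. This completes the induction.

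\paragraph{Regret and running time:} At time $T$, level $K$ gives $\norm{R_{\{1,\dots,T\}}}\le12h\lambda^K$, and \eqref{eq:total} gives $\sum_tg_t\hat y_t\le4$. As in Lemma~\ref{lem:regret}, for $M\in\mathcal M_\gamma$,
\[
\Reg(M)\le4+\tfrac12\cdot12h\lambda^K\cdot4d\gamma=O\big(\lambda^K\gamma\sqrt{dT}\big).
\]
A slot that does not occur in $\mathcal J$ has $V_a=G_a$, and this row is drawn when first needed. The other rows of $V$ cost $O(B^\ell r\lambda)$ operations, which we charge to the preceding batch of $B^{\ell-1}$ rounds. Summing over the levels gives amortized time $O(KBr\lambda)$ per round. This proves Theorem~\ref{thm:adapt}. \qed

\end{document}
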